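\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\check{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}

\title[Optimal Guarantees for Low-Rank Compression]{Optimal Guarantees for Low-Rank Compression from ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven compression replaces a layer of a trained network by an approximately low-rank layer fitted on calibration data. Zhang and Saab bounded the error of this step when the fit uses noisy ReLU activations. Their bound is exponential in the squared signal-to-noise ratio, and it does not vanish as the calibration set grows. We determine the minimax rate of the problem for every full-rank calibration matrix, and attain it with a new convex program. For the activations, our upper and lower bounds agree up to absolute constants at every signal-to-noise ratio above one. The same program adapts to activation sparsity: at firing rate $\theta$, its worst-case error can be smaller than that of least squares on the pre-activations by a factor of order $\sqrt\theta$. This gives a provable benefit of fitting the nonlinearity, which Zhang and Saab left open.
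\end{abstract}
\maketitle

\section{Introduction}

Replacing weight matrices by low-rank factors is a standard way to make a trained neural network cheaper to store and run. The factors are usually better when they are fitted on a sample of inputs, and experiments suggest a further gain from including the activation function in the fit \cite{zhang2015}. This paper asks how accurate such a fit can be, and when the activation function helps.

\subsection{Setting and notation}\label{sec:setting}
We use the single-layer model of Zhang and Saab \cite{ZS}. The calibration matrix $\X\in\R^{d_1\times d}$ has rank $d$, and its rows are the inputs that $d_1$ samples present to a layer with $d_2$ neurons. Fix $\alpha,\sigma>0$ and $r\ge1$, put $R=\alpha\sqrt{rd_1d_2}$, and let
\[
\Omega=\{N\in\R^{d\times d_2}:\ \|\X N\|_*\le R,\ \|\X N\|_\infty\le\alpha\},\qquad \Psi=\X\Omega .
\]
Here $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_\infty$ is the largest absolute entry. A matrix $Y$ is called approximately rank-$r$ in \cite{ZS} if $\|Y\|_*\le\|Y\|_\infty\sqrt{rd_1d_2}$. Thus $\Omega$ contains every $M$ for which $\X M$ is approximately rank-$r$ and bounded by $\alpha$. For an unknown $M\in\Omega$ we observe
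\begin{equation}\label{eq:model}
Z=\rho(Y+G),\qquad Y=\X M,
\end{equation}
where $\rho(t)=\max\{t,0\}$ acts entrywise and $G$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. We call $Y$ the pre-activations and $\rho(Y)$ the activations.

The standard normal density and distribution function are $\phi$ and $\Phi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We track both kinds of error through
\[
\Err(N)=\frac1{d_1d_2}\max\Big\{\|\rho(\X N)-\rho(\X M)\|_F^2,\ \ \Phi(-\alpha/\sigma)\,\|\X N-\X M\|_F^2\Big\}.
\]

\subsection{Background and motivation}
The Nonlinear Recovery Theorem of \cite{ZS} concerns the maximum likelihood estimator $M_{\rm ML}$ over $\Omega$. Its constant has order $\alpha(\alpha+\sigma)e^{\alpha^2/2\sigma^2}\asymp\alpha\sigma/\Phi(-\alpha/\sigma)$, so it states that, with probability $1-O(1/(d_1+d_2))$,
\begin{equation}\label{eq:ZS}
\frac{\|\X M_{\rm ML}-\X M\|_F^2}{d_1d_2}\lesssim\frac{\alpha\sigma}{\Phi(-\alpha/\sigma)}\sqrt{\frac{r(d_1+d_2)\log(d_1d_2)}{d_1d_2}} .
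\end{equation}

This leaves three issues. First, for a fixed layer the bound does not tend to zero as $d_1\to\infty$. Second, it grows exponentially as the noise decreases. The ReLU does hide very negative pre-activations, but these are never passed to the next layer, so the activations might be much easier to recover. Third, \eqref{eq:ZS} is no better than the guarantee for least squares on the pre-activations. Explaining the observed advantage of nonlinear fitting is posed as an open problem in \cite[Sections 1.4 and 5]{ZS}.

\subsection{Contributions}
We address all three issues with one estimator $\hat M$, the solution of the convex program \eqref{Q} below. It uses the same data and the same constraint set as $M_{\rm ML}$. Write
\[
\Rate=\min\left\{\alpha\sigma\sqrt{\frac{r(d+d_2)}{d_1d_2}},\ \ \sigma^2\frac d{d_1}\right\}.
\]

\begin{theorem}[Abridged version of Theorem \ref{thm:upper}]
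For every $\X,\alpha,\sigma,r$ and every $M\in\Omega$, we have $\E\,\Err(\hat M)\lesssim\Rate$. The bound given by the first term of $\Rate$ also holds with high probability.
\end{theorem}

For the pre-activations, this removes the logarithm from \eqref{eq:ZS}, replaces $d_1+d_2$ by $d+d_2$, and adds a bound that decays like $1/d_1$. For the activations, the exponential factor disappears as well. Changing the estimator is necessary: $M_{\rm ML}$ can lose a factor $\log d_1$ (Theorem \ref{thm:ML}).

\begin{theorem}[Abridged version of Theorem \ref{thm:lower}]
Let $\sigma\le\alpha$. For every $\X$, every estimator of $\X M$ or of $\rho(\X M)$ has worst-case mean square error $\gtrsim\Rate$, even if it is given $\X M+G$.
\end{theorem}

So $\Rate$ is the minimax rate for the activations, for each calibration matrix separately, and discarding the negative part of the data costs only an absolute constant. For fixed $\alpha/\sigma$, it is also the minimax rate for the pre-activations.

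\begin{theorem}[Abridged version of Theorems \ref{thm:sparse} and \ref{thm:sep}]
Suppose that the layer has firing rate at most $\theta$ (Definition \ref{def:fire}), where $\theta(d+d_2)\ge\log^4(d_1+d_2)$. Then
\[
\E\,\Err(\hat M)\lesssim\sqrt\theta\cdot\alpha\sigma\sqrt{\frac{r(d+d_2)}{d_1d_2}} .
\]
For large square layers with $\alpha/\sigma\ge16\sqrt{\log(e/\theta)}$ this is the minimax rate for the activations, while least squares on $\X M+G$ over $\Omega$ has a worst-case activation error larger by a factor $\gtrsim\theta^{-1/2}$.
\end{theorem}

The program does not need to know $\theta$. Small firing rates are common in trained ReLU transformers \cite{lazy}.

\subsection{Limitations}
Like \eqref{eq:ZS}, our results concern the error of one layer on the calibration data, under Gaussian noise of known variance. The bounds involving $d/d_1$ and $\theta$ are proved in expectation. We do not determine the exact dependence on $\alpha/\sigma$ for the pre-activations (but see Remark \ref{rem:exp}), or for the activations when $\sigma>\alpha$. The comparison with least squares is a worst-case statement about that estimator. The algorithmic question in \cite{ZS} about the nonconvex ReLU objective is not treated.

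\subsection{Organization}
Section \ref{sec:low} introduces the estimator, states the upper bound and proves the lower bound. Section \ref{sec:sparse} treats sparse activations. The upper bounds are proved in Appendix \ref{app:proof}, from the lemmas in Appendix \ref{app:lemmas}. Appendix \ref{app:ML} compares our program with maximum likelihood.

\section{Related Work}

The closest work is \cite{ZS}, from which we take the model and the constraint set. Its analysis follows the one-bit matrix completion theory of Davenport et al.\ \cite{davenport}, who also prove lower bounds over nuclear norm balls without a design matrix. Mazumdar and Rawat \cite{MR} use similar tools for ReLU observations with a random bias. These upper bounds deteriorate with the flatness of the link function. Measuring the error after the link, so as to avoid such constants, is an idea familiar from the GLM-tron algorithm \cite{glmtron}.

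In statistics, \eqref{eq:model} is a multi-response Tobit model \cite{tobin}; see \cite{JZ} for its sparse counterpart. The first term of $\Rate$ comes from the standard device of bounding the operator norm of the score \cite{NW}, and is the easier part of our upper bound. The second term has to hold with no condition on the design and no dependence on $\alpha/\sigma$. Such uniformity is delicate: in logistic regression the worst-case log-likelihood ratio from $n$ samples in dimension $d\ge3$ has order $d\log(en/d)$, not $d$ \cite{CPZ}. We use a leave-one-out argument with leverage scores, in the tradition of \cite{FW,KL,MVZ}. What is new is a loss whose random curvature makes this argument work uniformly over the signal.

Our lower bound is a volume argument in the spirit of \cite{MW}, and its volume estimate is a variant of Vaaler's theorem on sections of the cube \cite{vaaler}. Rates governed by maximal row and column sums appear in Poisson matrix denoising \cite{MD}. Our firing rate plays a similar role, and we handle the design with the inequality of Bandeira, Boedihardjo and van Handel \cite{BBvH}.

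\section{Optimal Guarantees Under an Approximate Low Rank Assumption}\label{sec:low}

The likelihood treats a barely positive observation as an exact measurement. One such observation, coming from a very negative pre-activation, can pull the whole fit. We therefore trust small observations only in part. For $z\ge0$ and $t\in\R$, let
\[
\omega(z)=1-e^{-z^2/2},\qquad
q(t)=\int_\R e^{-\rho(x)^2/2}\phi(x-t)\,dx=\Phi(-t)+\frac{e^{-t^2/4}}{\sqrt2}\,\Phi\Big(\frac t{\sqrt2}\Big),
\]
and
\begin{equation}\label{eq:loss}
\ell(t;z)=\tfrac12\,\omega(z)(z-t)^2-(1-\omega(z))\log q(t).
\end{equation}
Imagine keeping an observation $z$ with probability $\omega(z)$ and otherwise recording it as censored. Up to terms free of $t$, the loss $\ell$ is the resulting negative log-likelihood, averaged over this extra randomness. Our estimator is
\begin{equation}\label{Q}
\hat M=\argmin_{N\in\Omega}\ \sum_{i,j}\ell\left(\frac{(\X N)_{ij}}\sigma;\frac{Z_{ij}}\sigma\right).\tag{$Q$}
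\end{equation}
The objective is smooth and strictly convex by Lemma \ref{lem:curv}.

\begin{theorem}[Optimal Recovery Theorem]\label{thm:upper}
In the setting of Section \ref{sec:setting}, for every $M\in\Omega$,
\begin{equation}\label{eq:main}
\E\,\Err(\hat M)\lesssim\min\left\{\alpha\sigma\sqrt{\frac{r(d+d_2)}{d_1d_2}},\ \ \sigma^2\frac d{d_1}\right\}.
\end{equation}
Moreover, for every $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:tail}
\Err(\hat M)\le70\,\alpha\sigma\sqrt{\frac{r(d+d_2+2u)}{d_1d_2}} .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:proof}.

\begin{remark}[Low-rank factors]
Let $\hat Y_k$ be the rank-$k$ truncated SVD of $\X\hat M$, and let $\hat M_k=\X^\dagger\hat Y_k$. The discarded singular values are at most $R/k$ each and sum to at most $R$. Hence $\hat M_k$ has rank at most $k$, and $\Err(\hat M_k)\le2\Err(\hat M)+2\alpha^2r/k$.
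\end{remark}

\begin{remark}[The exponential factor]\label{rem:exp}
In a pre-activation bound that holds for all dimensions, the factor $1/\Phi(-\alpha/\sigma)$ in front of $\Rate$ can be improved by at most $O(\alpha^2/\sigma^2)$. Take $\sigma=1$, $\alpha\ge2$, $d=d_2=1$ and $d_1=\lfloor1/(2\Phi(-\alpha+1/\alpha))\rfloor$, and let $\X$ be the all-ones vector. Both $M=-\alpha$ and $M=-\alpha+1/\alpha$ give $Z=0$ with probability at least $1/2$. So every estimator has mean square error at least $1/(8\alpha^2)$ at one of them, whereas $\Rate\le1/d_1\lesssim\Phi(-\alpha)$.
\end{remark}

\subsection{A Lower Bound for Every Calibration Matrix}
The difficulty here is to respect the entrywise constraint inside an arbitrary column space. The next lemma does so without any incoherence assumption.

\begin{lemma}\label{lem:prior}
Let $V\subset\R^{d_1}$ be a subspace of dimension $d$, and let $R'\ge\sigma\sqrt{\max\{d,d_2\}}$. There is a symmetrically distributed random $d_1\times d_2$ matrix $B$, independent of $G$, with columns in $V$, $\|B\|_\infty\le\sigma$ and $\|B\|_*\le R'$, such that every estimator $\hat B$ based on $B+G$ satisfies
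\[
\E\|\hat B-B\|_F^2\gtrsim\min\{\sigma R'\sqrt{d+d_2},\ \sigma^2dd_2\}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. Put $\bar d=\max\{d,d_2\}$, $k=\min\{\lfloor R'/\sqrt{\bar d}\rfloor,d,d_2\}\ge1$ and $D=k\bar d$. It suffices to prove a lower bound of order $D$. If $d\ge d_2$, let $\mathcal S$ consist of the matrices with columns in $V$ that vanish outside the first $k$ columns. Otherwise, let $\mathcal S$ consist of the matrices with columns in a fixed $k$-dimensional subspace of $V$. In both cases $\mathcal S$ is a $D$-dimensional space of matrices of rank at most $k$. Let $B$ be uniform on
\[
\mathcal K=\{A\in\mathcal S:\ \|A\|_\infty\le1,\ \|A\|_F^2\le D\}.
\]
Then $\|B\|_*\le\sqrt{kD}\le R'$.

Let $\Gamma$ be a centered Gaussian vector in $\mathcal S$ with covariance $\frac14I$. Its entries have variances $p_{ij}/4$, where $p_{ij}\in[0,1]$ and $\sum p_{ij}=D$. \v Sid\'ak's inequality \cite{sidak} says that $\Prob(\|\Gamma\|_\infty\le1)\ge\prod\Prob(|\Gamma_{ij}|\le1)$ for any centered Gaussian vector. With Chebyshev's inequality, it gives
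\[
\Prob(\|\Gamma\|_\infty\le1)\ge\prod_{i,j}(1-p_{ij}/4)\ge(3/4)^D .
\]
Chernoff's bound gives $\Prob(\|\Gamma\|_F^2>D)\le(4e^{-3})^{D/2}\le2^{-D}$. The density of $\Gamma$ is at most $1$, so $\mathrm{vol}_D(\mathcal K)\ge(3/4)^D-2^{-D}\ge4^{-D}$.

We may assume $\hat B\in\mathcal S$. The mutual information between $B$ and $B+G$ is at most $\frac12\E\|B\|_F^2\le D/2$. Since Gaussians maximize the differential entropy $h$ at a given second moment,
\[
\frac D2\log\Big(\frac{2\pi e}D\,\E\|\hat B-B\|_F^2\Big)\ge h(B\mid B+G)\ge-D\log4-\frac D2 .
\]
Thus $\E\|\hat B-B\|_F^2\ge D/(32\pi e^2)$.
\end{proof}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\sigma\le\alpha$, and let $\X$ be any matrix of rank $d$. Every estimator $\hat A$ based on $\X M+G$ satisfies
\[
\sup_{M\in\Omega}\frac{\E\|\hat A-\X M\|_F^2}{d_1d_2}\gtrsim\Rate
\qquad\text{and}\qquad
\sup_{M\in\Omega}\frac{\E\|\hat A-\rho(\X M)\|_F^2}{d_1d_2}\gtrsim\Rate .
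\]
If $\sigma>\alpha$, the same holds with $\sigma$ replaced by $\alpha$ in $\Rate$.
\end{theorem}

\begin{proof}
Since $R\ge\sigma\sqrt{d_1d_2}$, Lemma \ref{lem:prior} applies to the column space of $\X$ with $R'=R$. It gives $B\in\Psi$, and hence the first bound. For the second, put $\hat B=\hat A(B+G)-\hat A(-B-G)$. We have $B=\rho(B)-\rho(-B)$, and $(-B,-G)$ has the same law as $(B,G)$. Therefore
\[
\E\|\hat B-B\|_F^2\le4\,\E\|\hat A(B+G)-\rho(B)\|_F^2,
\]
and the lemma applies again. The last claim holds because an estimator can add independent noise to its data, so that minimax risks are nondecreasing in $\sigma$.
\end{proof}

\section{Optimal Guarantees Under a Sparse Activation Assumption}\label{sec:sparse}

Least squares on $Y+G$ is exposed to the noise in every entry, including the entries that the ReLU will erase. Program \eqref{Q} is exposed only to the noise in entries that have a chance of firing. To quantify the difference, let the columns of $U\in\R^{d_1\times d}$ be an orthonormal basis of the column space of $\X$. Let $\lambda_i\in[0,1]$ be the squared norm of the $i$-th row of $U$. These leverage scores sum to $d$.

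\begin{definition}\label{def:fire}
Let $f_{ij}=\Prob(Z_{ij}>0)=\Phi(Y_{ij}/\sigma)$ and $\theta\in(0,1]$. We say that $M\in\Omega$ has \emph{firing rate at most $\theta$}, and write $M\in\Omega_\theta$, if
\[
\frac1{d_2}\sum_jf_{ij}\le\theta\ \text{ for every sample $i$},\qquad
\frac1d\sum_i\lambda_if_{ij}\le\theta\ \text{ for every neuron $j$}.
\]
\end{definition}

\begin{theorem}[Sparse Recovery Theorem]\label{thm:sparse}
For every $\X$ and every $M\in\Omega_\theta$,
\[
\E\,\Err(\hat M)\lesssim\min\left\{\alpha\sigma\sqrt{\frac{r\big(\theta(d+d_2)+\log^4(d_1+d_2)\big)}{d_1d_2}},\ \ \theta\sigma^2\right\}.
\]
\end{theorem}

This is also proved in Appendix \ref{app:proof}. We compare it with the linear reconstruction of \cite[Theorem 1.2]{ZS}, run on the complete noisy pre-activations:
\[
M_{\rm lin}=\argmin_{N\in\Omega}\|\X M+G-\X N\|_F .
\]

\begin{theorem}[Separation Theorem]\label{thm:sep}
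There is an absolute constant $C_0$ with the following property. Let $d_1=d=d_2=n$, let $\X$ be invertible, and let $n$ and $2/\theta$ be powers of two. Assume that
\[
\alpha/\sigma\ge16\sqrt{\log(e/\theta)},\qquad n\ge C_0\,r\,(\alpha^2/\sigma^2+\theta^{-2}).
\]
For an estimator $\hat A$, write $\mathrm{risk}(\hat A)=\sup_{M\in\Omega_\theta}n^{-2}\,\E\|\hat A-\rho(\X M)\|_F^2$. Then, with the infimum taken over all estimators based on $\X M+G$,
\begin{equation}\label{eq:sep1}
\mathrm{risk}(\rho(\X\hat M))\asymp\inf_{\hat A}\mathrm{risk}(\hat A)\asymp\min\Big\{\alpha\sigma\sqrt{\theta r/n},\ \theta\sigma^2\Big\},
\end{equation}
whereas
\begin{equation}\label{eq:sep2}
\mathrm{risk}(\rho(\X M_{\rm lin}))\gtrsim\alpha\sigma\sqrt{r/n}.
\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and note that $R=\alpha\sqrt r\,n\le n^{3/2}$. Put $b=2/\theta$ and $m=n/b$. With $J_m$ the $m\times m$ all-ones matrix, let
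\[
Y_0=\frac\alpha4\,I_b\otimes J_m-\frac\alpha8\,J_n .
\]
It equals $\alpha/8$ on $b$ diagonal blocks and $-\alpha/8$ elsewhere, and $\|Y_0\|_*\le3R/8$. Suppose that $B$ is supported on the blocks, $\|B\|_\infty\le\alpha/16$ and $\|Y_0+B\|_*\le R$. Then $Y=Y_0+B$ is at least $\alpha/16$ on the blocks. It lies in $\X\Omega_\theta$, because every row and column average of $(f_{ij})$ is at most $1/b+\Phi(-\alpha/8)\le\theta$.

\emph{Proof of \eqref{eq:sep1}.} The upper bound follows from Theorem \ref{thm:sparse}, since $\theta n\ge\sqrt n\gtrsim\log^4(2n)$. For the lower bound, draw the blocks of $B$ independently from Lemma \ref{lem:prior}, with all dimensions equal to $m$ and $R'=R/(2b)\ge\sqrt m$. The conditions above hold, since $\alpha\ge16$. On the blocks $\rho(Y)=Y_0+B$, and the data outside a block are independent of that block. Summing the bound of the lemma over the blocks gives
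\[
n^2\,\mathrm{risk}(\hat A)\gtrsim b\min\{R\sqrt m/b,\ m^2\}\asymp n^2\min\{\alpha\sqrt{\theta r/n},\ \theta\}.
\]

\emph{Proof of \eqref{eq:sep2}.} Let $k$ be the power of two with
\[
\frac R{200\sqrt n}<bk\le\frac R{100\sqrt n}.
\]
Then $k\le m$, and $k>\alpha\theta\sqrt{rn}/400\ge1024r$ if $C_0$ is large enough. Let $H_k$ be a $k\times k$ Hadamard matrix. Put $B=\beta\,I_b\otimes H_k\otimes J_{m/k}$, where $\beta>0$ is chosen by continuity so that $Y=Y_0+B$ has $\|Y\|_*=R$. The matrix $B$ has $bk$ equal nonzero singular values, and $\beta n\sqrt k=\|B\|_*\le11R/8$. Hence
\begin{equation}\label{eq:B}
\beta\le\alpha/16,\qquad\|B\|_F^2=\|B\|_*^2/(bk)\le400R\sqrt n .
\end{equation}
So $Y\in\X\Omega_\theta$. It has at most $bk$ distinct rows, and thus rank at most $bk$.

Let $E=Y-\X M_{\rm lin}$. Since $Y-E$ is the projection of $Y+G$ onto $\Psi$,
\begin{equation}\label{eq:VI}
\langle G+E,\ Y-E-Y'\rangle\ge0\qquad\text{for all }Y'\in\Psi .
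\end{equation}
Mirsky's inequality for ordered singular values \cite{mirsky} gives
\[
\sum_i|s_i(Y)-s_i(E)|\le\|Y-E\|_*\le R=\sum_{i\le bk}s_i(Y).
\]
It follows that $\sum_{i>bk}s_i(E)\le\sum_{i\le bk}s_i(E)$, so $\|E\|_*\le2\sqrt{bk}\,\|E\|_F$. Taking $Y'=Y$ in \eqref{eq:VI} gives $\|E\|_F^2\le|\langle G,E\rangle|\le2\sqrt{bk}\,\|G\|_\op\|E\|_F$. By Lemma \ref{lem:gauss}(a), we conclude that
\[
\E|\langle G,E\rangle|\le4bk\,\E\|G\|_\op^2\le20\,bkn\le R\sqrt n/5 .
\]

Next let $S=\frac12Rn^{-3/2}\sign(G)$. We have $\|S\|_\infty\le\alpha/2$ and $\|S\|_*\le\sqrt n\,\|S\|_F\le R/2$, so $Y_0+S\in\Psi$. Use this matrix as $Y'$ in \eqref{eq:VI}, together with $\|E\|_F^2+\langle E,S\rangle\ge-\|S\|_F^2/4$, to get
\[
\langle E,B\rangle\ge\langle G,S\rangle-\langle G,B\rangle+\langle G,E\rangle-\frac{R^2}{16n}.
\]
Taking expectations and using $R\le n^{3/2}$,
\[
\E\langle E,B\rangle\ge\Big(\frac1{\sqrt{2\pi}}-\frac15-\frac1{16}\Big)R\sqrt n\ge\frac{R\sqrt n}8 .
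\]
By Cauchy--Schwarz and \eqref{eq:B}, the expected sum of $E_{ij}^2$ over the blocks is $\gtrsim R\sqrt n$. On the blocks, $Y_{ij}\ge\alpha/16$ and $Y_{ij}-E_{ij}\ge-\alpha$, so $|\rho(Y_{ij})-\rho(Y_{ij}-E_{ij})|\ge|E_{ij}|/17$. Dividing by $n^2$ gives \eqref{eq:sep2}.
\end{proof}

\section{Future Work}

\emph{Firing Rates for General Designs.} Theorem \ref{thm:lower} shows that the minimax rate over $\Omega$ depends on $\X$ only through its dimensions. We do not know the minimax rate over $\Omega_\theta$ for a general rectangular $\X$.

\emph{Unknown Noise and Several Layers.} Our loss uses the noise distribution. It would be useful to adapt to that distribution, and to tolerate the deterministic error created by compressing earlier layers.

\appendix

\section{Lemmas for Theorems \ref{thm:upper} and \ref{thm:sparse}}\label{app:lemmas}

We quote two facts about Gaussian matrices. Part (a) is from \cite[Theorem 7.3.1]{vershynin} and \cite[Theorem 5.5]{BLM}. Part (b) is from \cite[Corollary 2.2, Lemma 2.5 and Remark 2.6]{BBvH}.

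\begin{lemma}\label{lem:gauss}
Let $W$ be a $d\times d_2$ matrix with centered, jointly Gaussian entries.
\begin{enumerate}
\item[(a)] If the entries are i.i.d.\ $\mathcal N(0,1)$, then $\E\|W\|_\op\le\sqrt d+\sqrt{d_2}$, and $\E e^{s(\|W\|_\op-\E\|W\|_\op)}\le e^{s^2/2}$ for all $s\in\R$. In particular, $\Var\|W\|_\op\le1$.
\item[(b)] In general, $\E\|W\|_\op\lesssim\varsigma+v\log^{3/2}(d+d_2)$, where
\[
\varsigma^2=\max\{\|\E WW^\top\|_\op,\|\E W^\top W\|_\op\},\qquad v^2=\sup_{\|B\|_F\le1}\E\langle W,B\rangle^2 .
\]
\end{enumerate}
\end{lemma}

The next two lemmas describe the loss. Throughout, $\kappa=-(\log q)'$.

\begin{lemma}[Curvature]\label{lem:curv}
For all $t\in\R$ and $z\ge0$, we have $\kappa(t)\ge0$ and $\Phi(t)/5\le\partial_t^2\ell(t;z)\le1$.
\end{lemma}

\begin{proof}
Let $S$ have density $e^{-\rho(x)^2/2}\phi(x-t)/q(t)$, and put $p(t)=\Prob(S>0)$. This is an exponential family in $t$. Hence $\kappa(t)=t-\E S$, the function $p$ is increasing, and $\frac d{dt}\E\rho(S)=\Cov(S,\rho(S))$. Integration by parts gives $\E[(S+\rho(S)-t)\varphi(S)]=\E\varphi'(S)$ for Lipschitz $\varphi$. The choices $\varphi=1$ and $\varphi=\rho$ yield
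\[
\kappa(t)=\E\rho(S)\ge0,\qquad\kappa'(t)+\Var\rho(S)=p(t).
\]
Since $S=\rho(S)-\rho(-S)$, we also have $\kappa'(t)=\Var\rho(S)+\E\rho(S)\,\E\rho(-S)\ge\Var\rho(S)$. Therefore $p(t)/2\le\kappa'(t)\le1$.

For $t\ge0$ we have $p(t)\ge p(0)=\sqrt2-1>2/5$. For $t\le0$, we use $q\le1$ and the fact that $e^{t^2/2}\Phi(t)=\int_0^\infty e^{tx}\phi(x)\,dx$ is increasing, to get
\[
p(t)\ge\frac{e^{-t^2/4}}{\sqrt2}\Phi\Big(\frac t{\sqrt2}\Big)\ge\frac{\Phi(t)}{\sqrt2}.
\]
So $\kappa'\ge\Phi/5$ everywhere. Finally, $\partial_t^2\ell=\omega+(1-\omega)\kappa'$ lies between $\kappa'$ and $1$.
\end{proof}

\begin{lemma}[Score and moments]\label{lem:mom}
Fix $y\in\R$. Let $g\sim\mathcal N(0,1)$, $z=\rho(y+g)$, $\omega=\omega(z)$ and $\mu_j=\E\omega^j$. Put
\[
\xi=-\partial_t\ell(y;z)=\omega g-(1-\omega)\kappa(y),\qquad L=\omega|g|+(1-\omega)\kappa(y).
\]
\begin{enumerate}
\item[(a)] $\E\xi=0$, and $\E\varphi(\xi)\le\E\varphi(g)$ for every convex $\varphi$.
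\item[(b)] There is an absolute constant $A$ such that
\[
\E\xi^2\le\E L^2\le A\mu_1\le A\Phi(y),\qquad\E\,\ell(y;z)\le A\mu_1^2/\mu_2\le A\Phi(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $\xi$ holds because $z-y=g$ whenever $\omega>0$. Write $q=q(y)$ and $\kappa=\kappa(y)$. By the definition of $q$,
\begin{equation}\label{eq:qk}
q=\E(1-\omega),\qquad q\kappa=-\E(1-\omega)g=\E\omega g .
\end{equation}

(a) The mean of $\xi$ is zero by \eqref{eq:qk}. Convexity gives $\E\varphi(\xi)\le\E\omega\varphi(g)+q\varphi(-\kappa)$. Jensen's inequality and \eqref{eq:qk} give $q\varphi(-\kappa)\le\E(1-\omega)\varphi(g)$.

(b) Since $\omega\in[0,1]$ vanishes outside an event of probability $f=\Phi(y)$, we have $\mu_1\le\mu_1^2/\mu_2\le f$. Also $|\xi|\le L$ and $q\log(1/q)\le1-q=\mu_1$, so
\[
\E\xi^2\le\E L^2\le2\E\omega^2g^2+2q\kappa^2,\qquad\E\,\ell(y;z)\le\tfrac12\E\omega g^2+\mu_1 .
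\]
Both right-hand sides are at most $4$, since $q\kappa^2\le1$ by \eqref{eq:qk} and Cauchy--Schwarz. If $y\ge0$, then $\mu_1\ge1-q(0)>0$ and we are done.

Let $y<0$. Then $q\ge1/2$, so $q\kappa^2\le2\E\omega^2g^2$ by \eqref{eq:qk}. Put $s=1/(1-y)\in(0,1)$ and $\zeta=z/s$. Given $z>0$, the density of $\zeta$ at $x>0$ is proportional to $\exp(-(1-s)x-s^2x^2/2)$. This function lies in $[1/e,1]$ for $x\le1$, and is at most $e^{-x/2}$ for $x\ge1$. Hence, uniformly in $s$, the conditional moments of $\zeta$ up to order six are bounded, and $\Prob(\frac12\le\zeta\le1\mid z>0)\gtrsim1$. On $\{z>0\}$ we have $0<g\le(1+\zeta)/s$ and $\omega\le s^2\zeta^2/2$, and also $\omega\ge s^2\zeta^2/4$ when $\zeta\le1$. Therefore
\[
\mu_1\asymp fs^2,\qquad\mu_2\lesssim fs^4,\qquad\E\omega g^2\lesssim f,\qquad\E\omega^2g^2\lesssim fs^2 .
\]
These give $\E L^2\lesssim fs^2\lesssim\mu_1$ and $\E\,\ell(y;z)\lesssim f\lesssim\mu_1^2/\mu_2$.
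\end{proof}

The last lemma is the main step toward the rate $d/d_1$. It needs no lower bound on the curvatures $\omega_i$ and no condition on the vectors $x_i$.

\begin{lemma}[Leave-one-out bound with random curvature]\label{lem:loo}
Let $K\subset\R^D$ be nonempty, compact and convex, and let $x_1,\dots,x_n\in\R^D$. Let $(\omega_i,\chi_i,L_i,\eta_i)$, $i\le n$, be independent tuples, where $\omega_i\in[0,1]$, $\E\omega_i>0$, $\eta_i\ge0$, and $\chi_i:\R\to\R$ is convex and $L_i$-Lipschitz with $\chi_i(0)=0$. Put $\psi_i(t)=\frac12\omega_it^2+\chi_i(t)$. Assume that, for all $i$ and $t$,
\[
\E\chi_i(t)\ge0,\qquad\psi_i(t)\ge-\eta_i,\qquad\E L_i^2\le A\,\E\omega_i,\qquad\E\eta_i\le A\frac{(\E\omega_i)^2}{\E\omega_i^2}.
\]
Then
\[
\E\max_{w\in K}\Big(-\sum_i\psi_i(\langle x_i,w\rangle)\Big)\le5AD .
\]
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $F(w)=\frac\epsilon2\|w\|_2^2+\sum_j\psi_j(\langle x_j,w\rangle)$. Let $F_i$ be the same function with $\psi_i$ omitted. Denote their minimizers over $K$ by $\hat w$ and $w^{(i)}$, and put $\hat t_i=\langle x_i,\hat w\rangle$ and $t_i=\langle x_i,w^{(i)}\rangle$. Define
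\[
H=\epsilon I+\sum_j\omega_jx_jx_j^\top,\qquad H_i=H-\omega_ix_ix_i^\top,\qquad\tau_i=x_i^\top H_i^{-1}x_i .
\]
The pair $(t_i,\tau_i)$ is independent of the $i$-th tuple. By the Sherman--Morrison formula,
\begin{equation}\label{eq:trace}
\sum_i\frac{\omega_i\tau_i}{1+\omega_i\tau_i}=\sum_i\omega_ix_i^\top H^{-1}x_i\le D .
\end{equation}

Both $F$ and $F_i$ stay convex when $\frac12w^\top H_iw$ is subtracted. So, with $\delta=\hat w-w^{(i)}$, each of $F(w^{(i)})-F(\hat w)$ and $F_i(\hat w)-F_i(w^{(i)})$ is at least $\frac12\delta^\top H_i\delta$. Adding the two shows that
\[
\Delta_i:=\psi_i(t_i)-\psi_i(\hat t_i)\ge\delta^\top H_i\delta .
\]
Subgradients of $\psi_i$ at $t_i$ are bounded by $\omega_i|t_i|+L_i$. Hence
\[
\Delta_i\le(\omega_i|t_i|+L_i)\,|\langle x_i,\delta\rangle|\le(\omega_i|t_i|+L_i)\sqrt{\tau_i\Delta_i},
\]
and so $\Delta_i\le2\tau_i(\omega_i^2t_i^2+L_i^2)$.

Let $\E_i$ denote expectation over the $i$-th tuple alone, and write $\mu_j=\E\omega_i^j$. Since $\E_i\psi_i(t_i)\ge\mu_1t_i^2/2$, we obtain
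\begin{equation}\label{eq:loo}
\E_i[-\psi_i(\hat t_i)]\le(2\tau_i\mu_2-\mu_1/2)\,t_i^2+2A\tau_i\mu_1 .
\end{equation}
On the other hand, Cauchy--Schwarz gives
\[
h_i:=\E_i\frac{\omega_i\tau_i}{1+\omega_i\tau_i}\ge\frac{\tau_i\mu_1^2}{\mu_1+\tau_i\mu_2}.
\]
If $4\tau_i\mu_2\le\mu_1$, then the first term in \eqref{eq:loo} is nonpositive and $h_i\ge\frac45\tau_i\mu_1$. If $4\tau_i\mu_2>\mu_1$, then $h_i\ge\mu_1^2/(5\mu_2)$, and we use $\E_i[-\psi_i(\hat t_i)]\le\E\eta_i$ instead of \eqref{eq:loo}. In both cases $\E_i[-\psi_i(\hat t_i)]\le5Ah_i$.

Summing and using \eqref{eq:trace} gives $\E[-\sum_i\psi_i(\hat t_i)]\le5AD$. The maximum in the statement exceeds $-\sum_i\psi_i(\hat t_i)$ by at most $\frac\epsilon2\max_K\|w\|_2^2$. Let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:sparse}}\label{app:proof}

Rescale so that $\sigma=1$. Put $\hat Y=\X\hat M$ and
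\[
\mathcal L(Y')=\sum_{i,j}\ell(Y'_{ij};Z_{ij}),\qquad\Lambda=\mathcal L(Y)-\mathcal L(\hat Y).
\]
Since $\hat Y$ minimizes $\mathcal L$ over the convex set $\Psi$, we have $\langle\nabla\mathcal L(\hat Y),Y-\hat Y\rangle\ge0$. Let $I_{ij}\subset[-\alpha,\alpha]$ be the interval between $Y_{ij}$ and $\hat Y_{ij}$. Taylor's formula and Lemma \ref{lem:curv} give
\[
\Lambda\ge\frac15\sum_{i,j}\int_{I_{ij}}|Y_{ij}-t|\,\Phi(t)\,dt .
\]
Each integral is at least $\frac12\Phi(-\alpha)(Y_{ij}-\hat Y_{ij})^2$. For $t\ge0$ we have $\Phi(t)\ge\frac12$ and $|Y_{ij}-t|\ge|\rho(Y_{ij})-t|$, so each integral is also at least $\frac14(\rho(Y_{ij})-\rho(\hat Y_{ij}))^2$. Hence, for every realization of the noise,
\begin{equation}\label{eq:basic}
d_1d_2\,\Err(\hat M)\le20\Lambda .
\end{equation}
It remains to bound $\Lambda$. Step I uses the nuclear norm constraint, Step II the dimension, and Step III the firing rate.

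\subsection*{Step I}
Let $\xi=-\nabla\mathcal L(Y)$. The columns of $\hat Y-Y$ lie in the range of $U$, so convexity gives
\begin{equation}\label{eq:dual}
\Lambda\le\langle\xi,\hat Y-Y\rangle\le2R\,\|U^\top\xi\|_\op .
\end{equation}
The entries of $\xi$ are independent. Applying Lemma \ref{lem:mom}(a) to one entry at a time shows that $\E\varphi(\xi)\le\E\varphi(G)$ for every nonnegative convex function $\varphi$ on matrices. The matrix $U^\top G$ is $d\times d_2$ with i.i.d.\ $\mathcal N(0,1)$ entries. By Lemma \ref{lem:gauss}(a), for $s>0$,
\[
\E\|U^\top\xi\|_\op\le\sqrt d+\sqrt{d_2},\qquad\E e^{s\|U^\top\xi\|_\op}\le e^{s(\sqrt d+\sqrt{d_2})+s^2/2}.
\]
With \eqref{eq:basic} and \eqref{eq:dual}, the first estimate gives the first bound in \eqref{eq:main}. The second, with Markov's inequality at $s=\sqrt{2u}$, shows that with probability at least $1-e^{-u}$,
\[
\|U^\top\xi\|_\op\le\sqrt d+\sqrt{d_2}+\sqrt{2u}\le\sqrt{3(d+d_2+2u)} .
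\]
This proves \eqref{eq:tail}, since $40\sqrt3<70$.

\subsection*{Step II}
Fix an entry, and abbreviate $y=Y_{ij}$, $g=G_{ij}$, $z=Z_{ij}$ and $\omega=\omega(z)$. Define
\[
\chi_{ij}(t)=-\omega gt+(1-\omega)\max\{\kappa(y)t,\ \log q(y)\},\qquad\psi_{ij}(t)=\tfrac12\omega t^2+\chi_{ij}(t).
\]
The function $-\log q$ is convex and nonnegative, so $\log q(y)-\log q(y+t)$ is at least the maximum above. Therefore
\[
\ell(y+t;z)-\ell(y;z)\ge\psi_{ij}(t).
\]
We check the hypotheses of Lemma \ref{lem:loo}. The function $\chi_{ij}$ is convex and vanishes at $0$. It is Lipschitz with the constant $L$ of Lemma \ref{lem:mom}. Since $\chi_{ij}(t)\ge-\xi_{ij}t$, its mean is nonnegative. Finally,
\[
\psi_{ij}(t)\ge-\tfrac12\omega g^2+(1-\omega)\log q(y)=-\ell(y;z),
\]
so we may take $\eta_{ij}=\ell(y;z)$. The two moment conditions are then Lemma \ref{lem:mom}(b). Apply Lemma \ref{lem:loo} with $K=\Omega-M$, $D=dd_2$ and the linear functionals $w\mapsto(\X w)_{ij}$. It gives
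\[
\E\Lambda\le\E\max_{w\in K}\Big(-\sum_{i,j}\psi_{ij}((\X w)_{ij})\Big)\le5A\,dd_2 .
\]
By \eqref{eq:basic}, this is the second bound in \eqref{eq:main}. Theorem \ref{thm:upper} is proved.

\subsection*{Step III}
Now let $M\in\Omega_\theta$. Since $\ell\ge0$, Lemma \ref{lem:mom}(b) gives $\E\Lambda\le\E\mathcal L(Y)\le A\theta d_1d_2$. This is the second bound in Theorem \ref{thm:sparse}. For the first, put $l=\log(d_1+d_2)$. By \eqref{eq:basic} and \eqref{eq:dual}, it suffices to show that
\begin{equation}\label{eq:sparseop}
\E\|U^\top\xi\|_\op\lesssim\sqrt{\theta(d+d_2)}+l^2 .
\end{equation}

Let $\Gamma$ be an independent $d_1\times d_2$ standard Gaussian matrix, and let $W=U^\top(\Gamma\circ\xi)$, where $\circ$ is the entrywise product. Symmetrization and Jensen's inequality give $\E\|U^\top\xi\|_\op\le\sqrt{2\pi}\,\E\|W\|_\op$. Given $\xi$, the matrix $W$ is Gaussian, with
\[
\E_\Gamma WW^\top=U^\top\mathrm{diag}\Big(\sum_j\xi_{ij}^2\Big)_{i}\,U,\qquad
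\E_\Gamma W^\top W=\mathrm{diag}\Big(\sum_i\lambda_i\xi_{ij}^2\Big)_{j},
\]
and $\E_\Gamma\langle W,B\rangle^2=\sum\xi_{ij}^2(UB)_{ij}^2$. So its parameters in Lemma \ref{lem:gauss}(b) satisfy
\[
\varsigma^2\le\max\Big\{\max_i\sum_j\xi_{ij}^2,\ \max_j\sum_i\lambda_i\xi_{ij}^2\Big\},\qquad v^2\le\max_{i,j}\xi_{ij}^2 .
\]
Replacing each $\xi_{ij}^2$ by $\min\{\xi_{ij}^2,4l\}$ lowers these two bounds by at most $\sum_{i,j}\rho(\xi_{ij}^2-4l)$. By Lemma \ref{lem:mom}(a) and $\Prob(g^2>x)\le e^{-x/2}$, this remainder has mean at most $2d_1d_2e^{-2l}\le1$. In particular, $\E v^2\le4l+1$.

Each of the $d_1+d_2$ truncated sums $T$ has independent terms in $[0,4l]$. By Lemma \ref{lem:mom}(b) and Definition \ref{def:fire}, $\E T\le A\theta(d+d_2)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{T/(4l)}\le e^{2\E T/(4l)}$. Hence
\[
\E\varsigma^2\le1+4l\log\sum_T\E e^{T/(4l)}\le1+4l^2+2A\theta(d+d_2).
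\]
Apply Lemma \ref{lem:gauss}(b) conditionally on $\xi$ and take expectations. This gives \eqref{eq:sparseop} and proves Theorem \ref{thm:sparse}.\qed

\section{Connection to maximum likelihood}\label{app:ML}

The program of \cite{ZS} is obtained from \eqref{eq:loss} and \eqref{Q} by taking $\omega(z)=\mathbf 1_{\{z>0\}}$ and $q(t)=\Phi(-t)$. Our high-probability bound holds for that program too, but the bound $\sigma^2d/d_1$ does not.

\begin{theorem}\label{thm:ML}
The estimator $M_{\rm ML}$ satisfies \eqref{eq:tail}. However, for $d=4$, $d_2=r=\sigma=1$ and every large odd $d_1$, there are $\X$, $\alpha\ge1$ and $M\in\Omega$ such that
\[
\frac1{d_1}\,\E\|\rho(\X M_{\rm ML})-\rho(\X M)\|_F^2\gtrsim\frac{\log d_1}{d_1}.
\]
\end{theorem}

\begin{proof}
Here $\kappa(t)=\phi(t)/\Phi(-t)$ and $\kappa'=\kappa\cdot(\kappa-t)$. Sampford \cite{sampford} proved that $0<\kappa'<1$ and $\kappa''>0$. For $t\ge0$, this gives $\kappa'(t)\ge\kappa'(0)=2/\pi$. For $t\le0$, we have $\kappa(t)-t\ge\kappa(0)=\sqrt{2/\pi}$ and $\kappa(t)\ge\phi(t)\ge\sqrt{2/\pi}\,\Phi(t)$. So the conclusion of Lemma \ref{lem:curv} holds. The identities \eqref{eq:qk} hold as well, and with them Lemma \ref{lem:mom}(a). Nothing else was used for \eqref{eq:basic} and Step I, which proves the first claim.

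For the second, write $d_1=2m+1$ and $\alpha=m^3$. Define $T$ by $\Phi(-T)=1/m$, so that $T^2\asymp\log m$. Let the column space of $\X$ consist of the vectors
\[
(u_1,\dots,u_m,\ w-u_1,\dots,w-u_m,\ -w/2),\qquad u_i=c_0+c_1\cos\tfrac{2\pi i}m+c_2\sin\tfrac{2\pi i}m ,
\]
with $c_0,c_1,c_2,w\in\R$. Since $d_2=1$, the entrywise constraint implies the nuclear norm constraint. Let $Y$ be given by $u_i=-T$ and $w=-\alpha-T$. With probability bounded away from zero, exactly one of the first $2m$ observations is positive, its index $k$ is at most $m$, and $|G_{d_1}|\le1$. We work on this event, on which $G_k>T$.

Consider the competitor with $w'=-\alpha-T/2$ and
\[
u_i'=-T+\frac T2\cdot\frac{\cos(2\pi(i-k)/m)-\cos(2\pi/m)}{1-\cos(2\pi/m)} .
\]
Then $u_k'=-T/2$, and $-Tm^2\le u_i'\le-T$ for $i\ne k$. For large $m$ it is feasible, and all its entries at censored positions are at most $-T$. These contribute at most $-2m\log(1-1/m)\le4$ to the loss. Its total loss is therefore at most
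\[
\tfrac12(G_k-T/2)^2+\tfrac12(T/4+1)^2+4 .
\]
Any point with $u_k\le-3T/4$ has loss at least $\frac12(G_k-T/4)^2\ge\frac12(G_k-T/2)^2+\frac5{32}T^2$, which is larger when $m$ is large. So the maximum likelihood fit has $u_k>-3T/4$. The constraint $w-u_k\ge-\alpha$ then forces its last entry below $(\alpha+T)/2-T/8$. The true last entry is $(\alpha+T)/2$, so the squared activation error is at least $T^2/64$.
\end{proof}

\end{document}
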